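\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{When margin maximization compresses simple invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We ask whether a kernel classifier compresses the invariant directions of a task by itself, when its margin is maximized jointly over the decision function and over all linear contractions of the input. We treat the noiseless stripe and cylinder models, where $p$ points are uniform in a box of fixed dimension $d\geq3$ and the label depends on $k$ coordinates. The classifier is the hard-margin support-vector machine with a power kernel, or a Mat\'ern kernel of fixed bandwidth, with cusp exponent $\xi\in(0,2)$. We prove that, as $p\to\infty$, the global maximizers undergo a sharp transition at an explicit value $\xi_*(k,d)$.
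(i) For $\xi<\xi_*$ they shrink the invariant directions to size at most $p^{-1/k}$, and the test error is at most $p^{-1/k}$, both up to logarithms.
(ii) For $\xi>\xi_*$ their condition number stays bounded, and the test error is $p^{-\frac{d-1+\xi}{3d-3+\xi}}$ up to a logarithm, as if the map had not been learned.
(iii) As $d$ grows, $\xi_*$ tends to $2/3$ for $k=1$ and to $1/3$ for $k=2$. It vanishes for $k\geq3$.
(iv) The Laplace kernel is always in case (ii). Projecting out the invariants would improve its test error by a power of $p$, but the margin rejects this projection.

\section{Introduction and related works}

A learning algorithm can save many examples by ignoring the directions of input space on which the label does not depend. Paccolat, Spigler and Wyart \cite{PSW} quantified this for support-vector classification (SVC) with an isotropic kernel that has a cusp $|x|^\xi$ at the origin. When the two classes touch along a smooth interface, their scaling arguments and simulations give a test error $\epsilon\sim p^{-\beta_d}$, where $p$ is the size of the training set and
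\begin{equation}\label{eq:beta}
\beta_d=\frac{d-1+\xi}{3d-3+\xi}.
\end{equation}
They also found that the error decreases as a power of $\lambda$ when the invariant directions are contracted by a factor $\lambda$.

In that analysis the contraction is applied by someone who knows the invariants. A neural network has to find them, and it can do so \cite{PPGTW}. One explanation is that training maximizes a margin over the features as well as over the last layer \cite{CB}. This suggests a question about the models of \cite{PSW}: \emph{if the SVC chooses the contraction by its own criterion, the margin, does it compress the invariants?}

One might expect that it always does, since invariant coordinates carry no information. They are nevertheless useful to the margin. They spread out the training points that lie close to the interface, which makes these points cheaper to fit one by one. We determine when this effect prevails.

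\subsection{Our contribution}

In Section~\ref{sec:setup} we place a matrix $A$ with $\|A\|\leq1$ in front of the kernel. We consider the stripe model, with $k=1$ relevant direction, and the cylinder model, with $k\geq2$. The data are uniform and noiseless, $d\geq3$ is fixed, and the kernel is a power kernel or a Mat\'ern kernel of fixed bandwidth, with $0<\xi<2$.

The main result is stated in Section~\ref{sec:main}. The matrices of maximal margin compress the invariants if
\[
\frac{k-1+\xi}{k}<2\beta_d ,
\]
and they keep a bounded condition number if the reverse strict inequality holds. Up to logarithms, the test error is at most $p^{-1/k}$ in the first case and equals $p^{-\beta_d}$ in the second. The first case requires both $k\leq2$ and a kernel rougher than the Laplace kernel. We do not treat the case of equality.

In Section~\ref{sec:steps} we deduce this result from three estimates, which are proved in the appendices. The central one bounds the margin of an arbitrary contraction, which may mix relevant and invariant directions and may have singular values on many scales.

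\subsection{Related works}

{\it Learning a linear map in front of a kernel:}
Coordinate scalings of an SVC were tuned through margin-based criteria in \cite{Weston,CVBM}. In \cite{GC} the SVC objective itself is optimized over scalings of constrained norm, which is the diagonal, soft-margin form of our problem. The theory we know of concerns regression with a ridge. The relevant subspace is estimated consistently when its dimension is given \cite{FBJ}, and rates are available when the dimension is given or cross-validated \cite{Huang}. The closest result is that of Chen, Li, Liu and Ruan \cite{CLLR}; see also \cite{LR}. For kernels without a cusp and an unconstrained matrix, they show that population minimizers annihilate the invariants at every positive ridge, and that empirical minimizers recover the relevant subspace at a small fixed ridge. We study contractions at hard margin. The objective then diverges with $p$, the fit of individual points contributes at leading order, and recovery can fail. Methods based on gradient outer products \cite{RFM,ZDDF} select the map by a different rule, to which our results do not apply.

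{\it Margins and low-dimensional structure:}
Maximum-margin two-layer networks adapt to a hidden subspace in which the classes are separated \cite{CB}. On the other hand, their minimum-norm interpolants of parity data are not ridge functions, although ridge functions fit these data \cite{AHS}. That result concerns large $d$ and a different norm. We are not aware of earlier work on a transition governed by the cusp of the kernel.

{\it Learning curves of the SVC:}
The scales $\Delta_c$ and $r_c$ used below, and the picture of support vectors as charges, come from the heuristic analysis of \cite{PSW}. Rates under source and capacity conditions are derived in \cite{Cui}. The sharp distribution-free margin bound, proved in \cite{HK} for the SVC without bias, has order $1/(p\,\mathrm{margin}^2)$. At margin $p^{-\beta_d}$ this corresponds to the exponent $1-2\beta_d<\beta_d$. We need the exact exponent for a map chosen on the training data, so we prove bounds that hold for all admissible maps at once.

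\section{Support-vector classification with a learned compression}\label{sec:setup}

\subsection{The stripe and cylinder models}

Fix $d\geq3$ and $1\leq k\leq d$. Write $x=(x_\parallel,x_\perp)\in\R^k\times\R^{d-k}$, and let $P_\parallel,P_\perp$ be the two orthogonal projections. The training points $x_1,\dots,x_p$ and the test point are independent and uniform in $\Omega=[-1,1]^d$. The labels are $y_\mu=y(x_\mu)\in\{\pm1\}$, defined as follows.
\begin{itemize}
\item \emph{Stripe model} ($k=1$): $y$ depends only on $x_\parallel$ and changes sign at a finite, nonempty set of points of $(-1,1)$.
\item \emph{Cylinder model} ($k\geq2$): $y=\mathrm{sign}(|x_\parallel|-R)$ with $0<R<1$. The case $k=d$ is the spherical model.
\end{itemize}
Fix $\xi\in(0,2)$. The kernel $K$ is either the Mat\'ern kernel with smoothness parameter $\xi/2$ and any fixed bandwidth, or the power kernel $K(z)=-|z|^\xi$, which describes the limit of large bandwidth \cite{PSW}. The Mat\'ern kernel with $\xi=1$ is the Laplace kernel.

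\subsection{The margin as a function of the map}

A \emph{contraction} is a $d\times d$ matrix of operator norm $\|A\|\leq1$. For a signed measure $\nu$ of total mass zero, set
\[
\|\nu\|_A^2=\iint K\big(A(x-x')\big)\,d\nu(x)\,d\nu(x').
\]
This is a Hilbert seminorm. The margin of the SVC trained on the points $Ax_\mu$ is half the distance between the convex hulls of the two classes in feature space \cite{BB}. Its square is therefore
\begin{equation}\label{eq:M}
M(A)=\tfrac14\min_{\nu_+,\nu_-}\|\nu_+-\nu_-\|_A^2 ,
\end{equation}
where $\nu_\pm$ ranges over the probability measures on the training points of label $\pm1$. When $M(A)>0$, the decision function is
\[
f_A(x)=\sum_\mu\alpha_\mu y_\mu K\big(A(x-x_\mu)\big)+b,\qquad \alpha_\mu\geq0 .
\]
It satisfies $y_\mu f_A(x_\mu)\geq1$, with equality when $\alpha_\mu>0$. The charge distribution $Q=\sum_\mu\alpha_\mu y_\mu\delta_{x_\mu}$ has mass zero. The optimality conditions and the Cauchy--Schwarz inequality give
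\begin{equation}\label{eq:KKT}
\sum_\mu\alpha_\mu=\|Q\|_A^2=\frac1{M(A)},\qquad \Big|\int f_A\,d\nu\Big|\leq\frac{\|\nu\|_A}{\sqrt{M(A)}} .
\end{equation}
The test error is $\epsilon(A)=\Prob_x\big(y(x)f_A(x)\leq0\big)$.

We are interested in the contractions that maximize $M$. Our results cover a larger class. We call a contraction \emph{$\eta$-competitive} if
\[
M(A)\geq\eta\,\max\{M(I),M(P_\parallel)\}.
\]
Every global maximizer is $1$-competitive.

\section{The compression transition}\label{sec:main}

Let $\beta=\beta_d$ be given by Eq.~\eqref{eq:beta}, and let $e_k=(k-1+\xi)/k$. The inequality $e_k<2\beta$ is equivalent to
\[
\xi^2+(3d-4-k)\,\xi-(3-k)(d-1)<0 .
\]
For $\xi>0$ this means $\xi<\xi_*$, where $\xi_*=0$ if $k\geq3$, and
\begin{equation}
\boxed{\ \xi_*=\tfrac12\Big[\sqrt{(3d-4-k)^2+4(3-k)(d-1)}-(3d-4-k)\Big]\quad\text{if } k=1,2.\ }
\end{equation}
At $\xi=1$ the quadratic equals $k(d-2)>0$, so $\xi_*<1$ in all cases.
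\begin{center}
\begin{tabular}{c|cccc}
$\xi_*$ & $d=3$ & $d=5$ & $d=10$ & $d\to\infty$\\\hline
$k=1$ & $0.828$ & $0.745$ & $0.700$ & $2/3$\\
$k=2$ & $0.562$ & $0.424$ & $0.369$ & $1/3$
\end{tabular}
\end{center}
We write $\ell=\log p$, and $s(A)$ for the smallest singular value of the restriction of $A$ to the relevant space $\R^k$.

\begin{theorem}\label{th:main}
Consider the setting of Section~\ref{sec:setup} with $\xi\neq\xi_*$, and let $\eta\in(0,1)$. There is a constant $C$ such that, for all large $p$ and with probability at least $1-\eta$, every $\eta$-competitive contraction $A$ has the following properties.

(i) If $\xi<\xi_*$, then $C^{-1}p^{-e_k}\leq M(A)\leq \ell^Cp^{-e_k}$, and
\[
\boxed{\ \|AP_\perp\|\leq \ell^C p^{-1/k},\qquad s(A)\geq\ell^{-C},\qquad \epsilon(A)\leq \ell^Cp^{-1/k}.\ }
\]

(ii) If $\xi>\xi_*$, then $C^{-1}p^{-2\beta}\leq M(A)\leq Cp^{-2\beta}$, the matrix $A$ is invertible, and
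\[
\boxed{\ \|A^{-1}\|\leq C,\qquad C^{-1}p^{-\beta}\leq\epsilon(A)\leq C\ell\,p^{-\beta}.\ }
\]
\end{theorem}

Since $\beta<1/2$, the exponent of the learning curve drops discontinuously at $\xi_*$ when $k\leq2$. The next statement shows what is lost in case (ii).

\begin{theorem}\label{th:oracle}
Consider the setting of Section~\ref{sec:setup}, and let $\eta\in(0,1)$. There is a constant $C$ such that, for all large $p$ and with probability at least $1-\eta$,
\[
\epsilon(P_\parallel)\leq\ell^Cp^{-1/k}\quad\text{if $k\leq2$ and $\xi\leq1$},\qquad\quad
\epsilon(P_\parallel)\leq C\ell\,p^{-\beta_k}\quad\text{if $k\geq3$}.
\]
\end{theorem}

We have $\beta_k>\beta_d$ for $k<d$. For the Laplace kernel and every $k<d$, the projection $P_\parallel$ thus beats every contraction of maximal margin by a power of $p$. In the three-dimensional stripe model, its error is at most $p^{-1}$ while theirs is $p^{-3/7}$, up to logarithms.

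\medskip
\underline{Note 1}: Theorem~\ref{th:main} also describes the maximizers of $M$ over any set of contractions that contains fixed positive multiples of $I$ and $P_\parallel$. Indeed, these maximizers are competitive by Lemma~\ref{lem:kernel}(b). Examples are the diagonal contractions, the Frobenius unit ball, and the unit balls of the Schatten quasi-norms, which are the penalties induced by a fixed number of linear layers with weight decay. None of these choices moves the threshold.

\underline{Note 2}: The bound on $\|A\|$ is part of the problem. For the power kernel it is only a normalization, since $M(tA)=t^\xi M(A)$ and $f_{tA}=f_A$. For a Mat\'ern kernel it prevents the bandwidth from shrinking with $p$. We make no claim about that other regime, where we expect different thresholds.

\medskip
{\bf Interpretation:} The following heuristic is not used in the proofs. The quantity $1/M$ is the squared norm of the decision function, and a variation of order one on a scale $h$ costs $h^{-\xi}$. After projection, the points have spacing $\delta=p^{-1/k}$. A step across the interface then occupies $\delta^{-(k-1)}$ cells and costs $p^{e_k}$. Without projection, one can use a smooth ramp of slope $1/\Delta$, which costs $\Delta^{-2}$, and correct the $p\Delta$ points within $\Delta$ of the interface one at a time. These points are a distance $r=(p\Delta)^{-1/(d-1)}$ apart, so the corrections cost $p\Delta\,r^{-\xi}$. The best $\Delta$ gives a total of $p^{2\beta}$. The transition occurs where the two costs cross.

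For the stripe model, this crossing can be guessed from the scalings of \cite{PSW} along the family $A=P_\parallel+P_\perp/\lambda$. They imply $\sum_\mu\alpha_\mu\propto\lambda^{\xi-2\beta}$. The cylinder scalings of \cite{PSW} would instead predict that compression always lowers the margin. They take the average of $|A(x-x')|^{\xi-2}$ over the interface to be independent of $\lambda$. For $k=2$ and $\xi<1$ this average grows as $\lambda^{1-\xi}$, which is why the cylinder with $k=2$ also has a transition.

\section{Margin and test error of an arbitrary contraction}\label{sec:steps}

From now on $p$ is large. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line and never depend on $p$ or $A$. We set $m=d-1\geq2$ and
\begin{equation}\label{eq:scales}
r_c=p^{-\frac2{3m+\xi}},\qquad \Delta_c=p^{-\beta}=r_c^{(m+\xi)/2}\ll r_c,\qquad N_c=p\Delta_c=r_c^{-m}.
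\end{equation}

\subsection{Three estimates}

The first estimate concerns the two reference maps. It is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{pr:lower}
For every $\eta>0$ there is $c>0$ such that, with probability at least $1-\eta$, we have $M(I)\geq cp^{-2\beta}$ and, if $k\leq2$, $M(P_\parallel)\geq cp^{-e_k}$.
\end{proposition}

The second estimate says that every contraction interpolates between three situations, in which the data are effectively one-, two- or $d$-dimensional. Let $\gamma_1\geq\dots\geq\gamma_m$ be the list made of $k-1$ ones, followed by the singular values of $A$ restricted to the invariant space. These numbers measure the extent of the interface after the map. Put $\delta_1=\ell^2/p$ and $\delta_2=p^{-1/2}$. Define weights $\theta_1,\theta_2,\theta_3\geq0$ of sum one by
\begin{equation}\label{eq:theta}
\bar\gamma_1:=\max(\gamma_1,\delta_1)=\delta_1^{\theta_1},\qquad
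\bar\gamma_2:=\max\big(\gamma_2,\bar\gamma_1\delta_2^{1-\theta_1}\big)=\bar\gamma_1\delta_2^{\theta_2}.
\end{equation}
Note that $\theta_1=0$ if $k\geq2$, and that $\theta_2=0$ if $k\geq3$. Let $\zeta=\xi$ if $\xi<1$. Otherwise fix any $\zeta\in(4\beta-1,1)$. With $\tau=p^{-1/10}$, set
\begin{align*}
\Delta_0&=\bar\gamma_2\Delta_c^{\theta_3}, & r_0&=\bar\gamma_2r_c^{\theta_3}, & M_0&=\big(\delta_1^{\xi}\big)^{\theta_1}\big(\delta_2^{1+\zeta}\big)^{\theta_2}\big(\Delta_c^{2}\big)^{\theta_3},\\
a_0&=\min_{|v_\parallel|=1,\ |v|\leq1/\tau}|Av|, & a&=\max(a_0,\tau), & q&=\max(\gamma_m,r_0)/\bar\gamma_2 .
\end{align*}
Both $a$ and $q$ are at most one, and $a_0\leq s(A)$. The factor $a$ is small when $A$ squeezes a direction that crosses the interface. The factor $q$ is small when it squeezes an additional direction along the interface. The following bound is proved in Appendix~\ref{app:upper}.

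\begin{proposition}\label{pr:upper}
For each deterministic invertible contraction $A$ and each $t\geq1$, with probability at least $1-e^{-t}-e^{-c\ell^2}$,
\[
\boxed{\ M(A)\lesssim t\,(aq)^cM_0 .\ }
\]
\end{proposition}

The third estimate converts information on $A$ and $M(A)$ into a test error. It is proved in Appendices~\ref{app:errup} and~\ref{app:errlow}.

\begin{proposition}\label{pr:error}
Fix $C_0\geq1$. With probability tending to one, the following statements hold simultaneously for all contractions $A$.

(a) If $\|A^{-1}\|\leq C_0$ and $M(A)\geq p^{-2\beta}/C_0$, then $p^{-\beta}\lesssim\epsilon(A)\lesssim\ell\,p^{-\beta}$.

(b) Let $k\leq2$ and $\xi\leq1$. If $s(A)\geq\ell^{-C_0}$, $\|AP_\perp\|\leq\ell^{C_0}p^{-1/k}$ and $M(A)\geq p^{-e_k}/C_0$, then $\epsilon(A)\leq\ell^Cp^{-1/k}$.
\end{proposition}

\subsection{Proof of the theorems}

\emph{(i) Uniformity in $A$.} Write $\kappa(A)=\|A^{-1}\|$. For $1\leq j\leq C\ell$, let $\mathcal A_j$ be a maximal $2^{-j-1}$-separated subset of the contractions with $2^{j-1}\leq\kappa\leq2^j$. It has at most $2^{(j+3)d^2}$ elements. Apply Proposition~\ref{pr:upper} to each of them, with $t$ equal to a large multiple of $j$. By a union bound, with probability at least $1-\eta/3$, every element $A'$ of these nets satisfies
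\begin{equation}\label{eq:net}
M(A')\lesssim\log(2\kappa)\,(aq)^cM_0 .
\end{equation}
Here and in steps (ii) and (iii), the quantities $\kappa,a,q,M_0,\theta_i,\gamma_i$ are those of $A'$.

Given any contraction $A$, let $A''=\frac12(A^{T}A+p^{-4/\xi}I)^{1/2}$. This is a contraction with $\kappa(A'')\leq2p^{2/\xi}$, and $0\leq|2A''z|^\xi-|Az|^\xi\leq p^{-2}|z|^\xi$. Some element $A'$ of the nets satisfies $\frac12|A''z|\leq|A'z|\leq\frac32|A''z|$ for all $z$. By Lemma~\ref{lem:kernel}(b) and Eq.~\eqref{eq:M},
\begin{equation}\label{eq:transfer}
|A'z|\asymp|Az|+p^{-2/\xi}|z|,\qquad M(A)\lesssim M(A')+p^{-2}.
\end{equation}
We now also work on the events of Propositions~\ref{pr:lower} and~\ref{pr:error}, each taken with failure probability at most $\eta/3$. Let $A$ be $\eta$-competitive. Then $M(A)\gtrsim p^{-2\beta}\geq p^{-1}$, so the term $p^{-2}$ can be dropped.

\medskip
\emph{(ii) The case $\xi<\xi_*$.} Here $k\leq2$ and $\zeta=\xi<1$. The three factors of $M_0$ have bases $\ell^{2\xi}p^{-e_1}$, $p^{-e_2}$ and $p^{-2\beta}$. If $k=1$, then $e_1$ is strictly smaller than both $e_2$ and $2\beta$. If $k=2$, then $\theta_1=0$ and $e_2<2\beta$. In both cases Proposition~\ref{pr:lower} and Eq.~\eqref{eq:net} give
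\[
p^{-e_k}\lesssim M(A)\lesssim\ell^3\,a^c\,p^{-e_k-c(1-\theta_k)} .
\]
This proves the bounds on $M(A)$. It also forces $a\geq\ell^{-C}$ and $p^{1-\theta_k}\leq\ell^C$. The first inequality implies $a>\tau$, so $s(A')\geq a_0=a\geq\ell^{-C}$. The second implies
\[
\|A'P_\perp\|=\gamma_k\leq\delta_k^{\theta_k}\leq\delta_k\,p^{1-\theta_k}\leq\ell^Cp^{-1/k}.
\]
Both bounds pass to $A$ by Eq.~\eqref{eq:transfer}. Proposition~\ref{pr:error}(b) then bounds the test error.

\medskip
\emph{(iii) The case $\xi>\xi_*$.} If $k=1$, we have $\xi>2\beta$. If $k\leq2$, we have $(1+\zeta)/2>2\beta$: for $\xi\geq1$ this is the choice of $\zeta$, and for $\xi<1$ it follows from $e_2\geq e_k>2\beta$. Hence, for every $k$,
\[
M_0\leq p^{-c(\theta_1+\theta_2)}p^{-2\beta}\leq\bar\gamma_2^{\,c}\,p^{-2\beta}.
\]
Since $r_0\leq r_c$, it follows that $(aq)^cM_0\leq\big[a\max(\gamma_m,r_c)\big]^{c'}p^{-2\beta}$ for some $c'>0$.

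To bound the bracket, take a unit vector $z$ with $|A'z|=1/\kappa$, and put $u=\max(\kappa^{-1/2},\tau)$. If $|z_\parallel|\geq u$, the vector $v=z/|z_\parallel|$ shows that $a\leq u$. If $|z_\parallel|<u\leq1/2$, then $|z_\perp|\geq1/2$ and $|A'z_\perp|\leq2u$, so $\gamma_m\leq4u$. The case $u>1/2$ needs no argument. Thus $a\max(\gamma_m,r_c)\lesssim u+r_c\lesssim\kappa^{-c}$, where we used $\kappa\lesssim p^{2/\xi}$. We conclude that
\[
p^{-2\beta}\lesssim M(A)\lesssim\kappa^{-c}\log(2\kappa)\,p^{-2\beta}.
\]
Therefore $M(A)\asymp p^{-2\beta}$ and $\kappa\lesssim1$. By Eq.~\eqref{eq:transfer}, $\|A^{-1}\|\lesssim1$, and Proposition~\ref{pr:error}(a) completes the proof of Theorem~\ref{th:main}.

\medskip
\emph{(iv) The projection.} For $k\leq2$, Theorem~\ref{th:oracle} follows from Propositions~\ref{pr:lower} and~\ref{pr:error}(b) with $A=P_\parallel$. For $k\geq3$, the projected data form the spherical model in dimension $k$. We apply Propositions~\ref{pr:lower} and~\ref{pr:error}(a) to the identity map of that model. \qed

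\section{Conclusion}

In the stripe and cylinder models, the contraction of maximal margin removes the invariants below the threshold $\xi_*$ and keeps all of them above it. The threshold is positive only when the label depends on one or two directions, and it always lies below the value $\xi=1$ of the Laplace kernel. The failure above the threshold cannot be blamed on optimization, since it concerns the global maximizers. Nor does it disappear with more data.

Our analysis is limited to fixed $d$, noiseless labels, a hard margin and a bandwidth that does not shrink. We have not shown that the bound on the test error in the compressing phase is sharp. It would be interesting to know how slowly a soft-margin regularization must vanish with $p$ for compression to occur above $\xi_*$.

\appendix

\section{Estimates on the kernel}\label{app:kernel}

The facts in this appendix are standard (see \cite{Wendland} for background). For $g\in C_c^\infty(\R^j)$, let
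\[
[g]^2=\int_{\R^j}|\hat g(\omega)|^2|\omega|^{j+\xi}\,d\omega .
\]

\begin{lemma}\label{lem:kernel}
Let $A:\R^d\to\R^j$ be linear with $\|A\|\leq1$ and $j\leq d$. Let $\nu$ be a signed measure on $\Omega$ of mass zero.

(a) For bounded $z\neq0$ and each $i\geq1$, $|K(z)-K(0)|\lesssim|z|^\xi$ and $|D^iK(z)|\lesssim|z|^{\xi-i}$.

(b) We have $\|\nu\|_A^2\asymp-\iint|A(x-x')|^\xi d\nu\,d\nu$. Moreover, $\|\nu\|_{A'}\asymp\|\nu\|_A$ for contractions $A,A'$ such that $|A'z|\asymp|Az|$ for all $z$.

(c) For $g\in C_c^\infty(\R^j)$, $\big|\int g(Ax)\,d\nu(x)\big|\lesssim[g]\,\|\nu\|_A$.

(d) If $x,\tilde x,x',\tilde x'\in\Omega$ satisfy $|A(x-\tilde x)|\leq h$ and $|A(x'-\tilde x')|\leq h$, then
\[
\big|\langle\delta_x-\delta_{\tilde x},\,\delta_{x'}-\delta_{\tilde x'}\rangle_A\big|\lesssim h^2\big(h+|A(x-x')|\big)^{\xi-2}.
\]
\end{lemma}

\begin{proof}
Both kernels have the form $u(|z|^2)+|z|^\xi v(|z|^2)$ with $u,v$ entire. This gives (a).

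Let $\sigma$ be the image of $\nu$ under $A$. From $|z|^\xi=c\int(1-\cos\omega\cdot z)|\omega|^{-j-\xi}d\omega$ we obtain
\begin{equation}\label{eq:fourier}
-\iint|z-z'|^\xi d\sigma\,d\sigma=c\int|\hat\sigma(\omega)|^2|\omega|^{-j-\xi}d\omega .
\end{equation}
For the Mat\'ern kernel, $\|\nu\|_A^2\asymp\int|\hat\sigma|^2(1+|\omega|)^{-j-\xi}d\omega$, so only the region $|\omega|\leq1$ needs attention. There $\hat\sigma(\omega)$ is the integral against $\sigma$ of $e^{-i\omega\cdot z}-1$ times a fixed smooth cutoff. This function has norm $O(|\omega|)$ in $H^{(j+\xi)/2}$. Hence $|\hat\sigma(\omega)|\lesssim|\omega|\,\|\nu\|_A$, and the region contributes $O(\|\nu\|_A^2)$ to Eq.~\eqref{eq:fourier} because $\xi<2$. This proves the first claim of (b). For the second, write $A'=TA$ with $T$ and $T^{-1}$ bounded, and change variables in Eq.~\eqref{eq:fourier}.

Part (c) follows from Eq.~\eqref{eq:fourier} by Parseval and Cauchy--Schwarz. In (d), the left-hand side is a mixed second difference of $K$. We use the first bound of (a) if $|A(x-x')|\leq4h$, and the bound on $D^2K$ otherwise.
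\end{proof}

We need two properties of $[\,\cdot\,]$. First, if $g$ is supported on a set of volume $V$ and $|D^ig|\lesssim u^{-i}$ for $0\leq i\leq j+2$, then
\begin{equation}\label{eq:vol}
[g]^2\lesssim Vu^{-j-\xi}.
\end{equation}
This follows from $|\omega|^{j+\xi}\leq u^{-j-\xi}(1+|u\omega|^{2j+4})$. Second, if the functions $g_\mu$ have disjoint supports, then
\begin{equation}\label{eq:disjoint}
\Big[\sum_\mu g_\mu\Big]^2\leq2\sum_\mu[g_\mu]^2 .
\end{equation}
To see this, write $(j+\xi)/2=n+t$ with $n$ an integer and $0\leq t<1$. If $t=0$, then $[g]^2$ is proportional to $\|D^ng\|_2^2$. Otherwise it is proportional to $\iint|D^ng(z)-D^ng(z')|^2|z-z'|^{-j-2t}dz\,dz'$, and at most two of the $g_\mu$ contribute to each pair $(z,z')$.

In the remaining appendices, $F$ is a fixed smooth function of $x_\parallel$ with $|F|\leq1$. It has the sign of $y$, vanishes only on the interface, and equals the signed distance near it. In any dimension $j$, $\chi$ denotes a smooth nonnegative function of compact support that equals one on $[-2,2]^j$.

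\section{The margins of the identity and of the projection}\label{app:lower}

We prove Proposition~\ref{pr:lower}. By Eq.~\eqref{eq:M} and Lemma~\ref{lem:kernel}(c), any $g$ with $y_\mu g(Ax_\mu)\geq1$ for all $\mu$ gives $M(A)\gtrsim[g]^{-2}$. We build $g$ from a smooth profile and from disjoint bumps, the latter as in \cite{RZ,Buchholz}.

\emph{(i) The identity.} Let $S=\{\mu:|F(x_\mu)|<\Delta_c\}$. For $\mu\in S$, let $2\rho_\mu$ be the minimum of $r_c$ and of the distance from $x_\mu$ to the other points indexed by $S$. Take a smooth $\phi$ supported in the open unit ball, with $0\leq\phi\leq1=\phi(0)$, and set
\[
g(x)=\frac{2\chi(x)F(x)}{\Delta_c}+\sum_{\mu\in S}y_\mu\,\phi\Big(\frac{x-x_\mu}{\rho_\mu}\Big).
\]
The bumps have disjoint supports. Thus $y_\mu g(x_\mu)\geq1$ for $\mu\in S$, and $y_\mu g(x_\mu)\geq2-1$ for $\mu\notin S$. By Eq.~\eqref{eq:disjoint}, $[g]^2\lesssim\Delta_c^{-2}+\sum_{\mu\in S}\rho_\mu^{-\xi}$.

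For $u\leq r_c/2$, a union bound gives $\Prob(\rho_\mu<u\mid x_\mu)\lesssim p\Delta_cu^m=(u/r_c)^m$. Since $\xi<m$, we get $\E\sum_{\mu\in S}\rho_\mu^{-\xi}\lesssim N_cr_c^{-\xi}=\Delta_c^{-2}$. Markov's inequality gives the claim.

\emph{(ii) The projection.} We work in $\R^k$. Let $\psi$ be smooth, odd, nondecreasing and equal to one on $[1,\infty)$, and let $g_t=\chi\,\psi(F/t)$. By Eq.~\eqref{eq:vol}, $[g_u-g_{2u}]^2\lesssim u^{1-k-\xi}$ for $u\leq1$. Summing over $u=t,2t,4t,\dots$ up to order one gives $[g_t]^2\lesssim t^{1-k-\xi}$.

For $k=1$, take $t=c\eta/p$. With probability at least $1-\eta/2$, no training point has $|F|<t$, and $g=g_t$ satisfies the constraints.

For $k=2$, take $t=p^{-1/2}$ and add to $2g_t$ the bumps of step (i), built in $\R^2$ with $t$ in place of both $\Delta_c$ and $r_c$. Now $\Prob(\rho_\mu<u\mid x_\mu)\lesssim pu^2=(u/t)^2$. The expected cost of the bumps is therefore $\lesssim pt\cdot t^{-\xi}=t^{-1-\xi}=p^{e_2}$, and we conclude as before. \qed

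\section{Upper bound on the margin of a contraction}\label{app:upper}

We prove Proposition~\ref{pr:upper} by pairing training points across the interface. The $A$-diameter of a set is the diameter of its image under $A$.

\begin{lemma}\label{lem:pair}
Let $B$ and $B+w$ be subsets of $\Omega$ on which $y=+1$ and $y=-1$ respectively, and let $N=p\,\Prob(x\in B)\geq1$. Suppose that $B$ is covered by $C_0N$ sets of $A$-diameter at most $r$. For $t\geq1$, with probability at least $1-e^{-t}-2e^{-cN}$,
\begin{equation}\label{eq:pair}
M(A)\lesssim\frac{t\,r^\xi}N+\E\Big[|Aw|^2\big(|Aw|+|A(x-x')|\big)^{\xi-2}\Big].
\end{equation}
Here $x,x'$ are independent and uniform in $B$, and the constants depend on $C_0$.
\end{lemma}

\begin{proof}
Turn the cover into a partition of $B$, and cut each part into cells of probability $1/(2C_0p)$. The remainders make up at most half of $B$, so we obtain $\asymp N$ disjoint cells $B_i$. Let $S$ be the set of indices for which both $B_i$ and $B_i+w$ contain a training point.

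Except with probability $e^{-cp}$, the training set contains a Poisson sample of mean size $p/2$. For that sample the cells are occupied independently, with probability bounded below. Hence $|S|\gtrsim N$ except with probability $2e^{-cN}$.

Condition on the cell, if any, to which each training point belongs. For $i\in S$, the first points $x_i^+\in B_i$ and $x_i^-\in B_i+w$ are then independent and uniform in their cells. By Eq.~\eqref{eq:M},
\[
M(A)\leq\|\nu\|_A^2,\qquad \nu=\frac1{|S|}\sum_{i\in S}\big(\delta_{x_i^+}-\delta_{x_i^-}\big).
\]
The conditional mean $\bar\nu$ is the average of $\delta_x-\delta_{x+w}$ over $\bigcup_{i\in S}B_i$, a set that fills a fraction $\gtrsim1$ of $B$. By Lemma~\ref{lem:kernel}(d), $\|\bar\nu\|_A^2$ is at most a constant times the second term of Eq.~\eqref{eq:pair}.

The difference $\nu-\bar\nu$ is a sum of $2|S|$ independent centered vectors, each of norm $\lesssim r^{\xi/2}/|S|$. Its expected squared norm is $\lesssim r^\xi/|S|$. By McDiarmid's inequality, $\|\nu-\bar\nu\|_A^2\lesssim tr^\xi/|S|$ except with probability $e^{-t}$.
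\end{proof}

\begin{lemma}\label{lem:geom}
Let $A$ be an invertible contraction and $s=s(A)$. Let $|v_\parallel|=1$ and $0<\Delta\leq c/|v|$. There are a set $B$ of volume $\asymp\Delta$ and a vector $w=\pm C\Delta v$ such that $B$ and $B+w$ lie in $\Omega$ and have labels $+1$ and $-1$. Moreover:

(a) for every $r>0$, $B$ is covered by $\lesssim(1+\Delta/r)\prod_{i=1}^m(1+\gamma_i/r)$ sets of $A$-diameter at most $r$;

(b) for $x,x'$ independent and uniform in $B$, the variable $Z=|A(x-x')|/s$ satisfies, for all $u>0$,
\[
\Prob(Z\leq u)\lesssim\min(1,u/\gamma_1)\min(1,u/\gamma_2).
\]
\end{lemma}

\begin{proof}
We take $B=B_\parallel\times B_\perp$. Here $B_\perp$ is a centered cube of side $1/d$, aligned with the singular directions of the restriction of $A$ to the invariant space.

For $k=1$, $B_\parallel$ is an open interval of length $\Delta$ adjacent to an interface, on its positive side. We take $w=\pm\Delta v$ pointing to the other side. For $k\geq2$,
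\[
B_\parallel=\{\rho n:\ R<\rho<R+\Delta,\ n\in\Gamma\},
\]
where $\Gamma$ is a subset of measure $\gtrsim1$ of the cap $\{|n|=1,\ n\cdot v_\parallel\geq1/2\}$, chosen below. We take $w=-4\Delta v$. Then $|x_\parallel+w_\parallel|^2\leq(R+\Delta)^2-4R\Delta+16\Delta^2<R^2$ on $B$. In both cases $B+w\subset\Omega$ because $|w|$ is small.

Claim (a) follows by covering $B_\parallel$ with $\lesssim(1+\Delta/r)(1+1/r)^{k-1}$ sets of diameter $r/2$, and the box $AB_\perp$ with a grid. For (b) we condition on $x'$. We may assume $u\leq1$, and we recall that $s\leq1$.

\emph{Case $k=1$.} Given $x_\parallel$, the point $Ax$ is uniform in a box with sides $\asymp\gamma_i$. This gives (b).

\emph{Case $k\geq3$.} Let $\Gamma$ be the whole cap. Given $x_\perp$ and $\rho$, the event $Z\leq u$ confines $x_\parallel$ to a set of diameter at most $2u$. Its probability is $\lesssim u^{k-1}\leq u^2$, and $\gamma_1=\gamma_2=1$.

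\emph{Case $k=2$.} Here $\gamma_1=1$. Let $e$ be the unit axis of $B_\perp$ with $|Ae|=\gamma_2$. Choose a unit vector $l$ in the plane $A\R^2$ that is orthogonal to $Ae$. The vector $l'=P_\parallel A^Tl$ has $|l'|\geq s$. Let $\Gamma$ be the cap without the directions within angle $1/10$ of $\pm l'$.

Condition on $\rho$ and on the coordinates of $x_\perp$ other than $x\cdot e$. Then $l\cdot A(x-x')$ equals $\rho\,l'\cdot n$ plus a constant. By the choice of $\Gamma$, it has density $\lesssim1/s$. So $|l\cdot A(x-x')|\leq su$ is an event on $n$ alone, of probability $\lesssim u$. Given $n$ as well, $Z\leq u$ confines $x\cdot e$ to an interval of length at most $2u/\gamma_2$. Multiplying the two bounds gives (b).
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{pr:upper}.}

\emph{(i) Relations between the scales.} The definitions give $\Delta_0\leq r_0\leq\bar\gamma_2\leq\bar\gamma_1$ and $\Delta_0\leq\Delta_c\leq p^{-1/3}$. By Eq.~\eqref{eq:scales}, $p\Delta_0=\ell^{2\theta_1}\delta_2^{-\theta_2}r_c^{-m\theta_3}$. Substituting, and using $\zeta\leq\xi$, we find
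\begin{equation}\label{eq:rel}
\frac{\bar\gamma_1\bar\gamma_2^{\,m-1}}{r_0^m}\leq p\Delta_0,\qquad
\frac{r_0^\xi}{p\Delta_0}\leq M_0,\qquad
\Delta_0^2\,\bar\gamma_1^{\,\xi-2}\Big(\frac{\bar\gamma_1}{\bar\gamma_2}\Big)^{1-\zeta}=M_0 .
\end{equation}
We also have $\bar\gamma_i\leq\gamma_i+\Delta_0$ for $i=1,2$. Indeed, $\bar\gamma_2>\gamma_2$ forces $\theta_3=0$ and $\Delta_0=\bar\gamma_2$, while $\bar\gamma_1>\gamma_1$ forces $\theta_1=1$ and $\Delta_0=\bar\gamma_1$.

\emph{(ii) Choice of the band.} Let $v$ attain the minimum that defines $a_0$, and put
\[
L=q^{\xi/(4d)}a^{-\xi/3},\qquad \Delta=L\Delta_0,\qquad r=q^{1/(2d)}r_0 .
\]
Then $\Delta|v|\leq\tau^{-5/3}p^{-1/3}\to0$, so Lemma~\ref{lem:geom} applies and gives $N\asymp p\Delta$. Note that $L\geq q^{1/2}\geq q$. By Lemma~\ref{lem:geom}(a) and Eq.~\eqref{eq:rel}, the number of covering sets is
\[
\lesssim(1+L)\,q^{-1/2}\cdot q\,\frac{\bar\gamma_1\bar\gamma_2^{\,m-1}}{r_0^m}\leq(1+L)\,q^{1/2}\,p\Delta_0\leq2p\Delta .
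\]
Since $q\geq r_0/\bar\gamma_2=r_c^{\theta_3}$ and $m\geq2$, we also have $p\Delta\geq\ell^{2\theta_1}\delta_2^{-\theta_2}r_c^{-(m-1)\theta_3}\geq\ell^2$. Lemma~\ref{lem:pair} therefore applies with the required probability.

\emph{(iii) The first term of Eq.~\eqref{eq:pair}.} By Eq.~\eqref{eq:rel}, it is $\lesssim t\,q^{\xi/(2d)}L^{-1}M_0=t\,q^{\xi/(4d)}a^{\xi/3}M_0$.

\emph{(iv) The second term.} We have $|Aw|\asymp a_0\Delta$ and $|A(x-x')|=sZ\geq a_0Z$. The second term is thus
\[
\lesssim a_0^\xi\,\Delta^2\,\E(\Delta+Z)^{\xi-2}\leq a^\xi\max(L^2,L^\xi)\,\Delta_0^2\,\E(\Delta_0+Z)^{\xi-2}.
\]
The prefactor satisfies $a^\xi\max(L^2,L^\xi)\leq q^{\xi^2/(4d)}a^{\xi/3}$. Since $\bar\gamma_i\leq\gamma_i+\Delta_0$, the bound of Lemma~\ref{lem:geom}(b) holds for $\Delta_0+Z$ with $\bar\gamma_i$ in place of $\gamma_i$. Therefore
\[
\E(\Delta_0+Z)^{\xi-2}\lesssim\int_0^{\bar\gamma_2}\frac{u^{\xi-1}}{\bar\gamma_1\bar\gamma_2}\,du+\int_{\bar\gamma_2}^{\bar\gamma_1}\frac{u^{\xi-2}}{\bar\gamma_1}\,du+\int_{\bar\gamma_1}^\infty u^{\xi-3}\,du
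\lesssim\bar\gamma_1^{\,\xi-2}\Big(\frac{\bar\gamma_1}{\bar\gamma_2}\Big)^{1-\zeta},
\]
where we used $\zeta\leq\xi$ and $\zeta<1$. By Eq.~\eqref{eq:rel}, the second term is $\lesssim(aq)^cM_0$. \qed

\section{Upper bounds on the test error}\label{app:errup}

We show that the decision function has a short description when the charges concentrate near the interface. The adaptive subdivision below follows an idea of Birman and Solomyak \cite{BS}. Let $\alpha(h)$ be the sum of the $\alpha_\mu$ over the points with $|F(x_\mu)|>h$.

\begin{lemma}\label{lem:tree}
Fix $n\geq1$, and let $r\in[1/p,1]$ and $\Lambda\in[1,p]$ be deterministic. With probability tending to one, $\epsilon(A)\lesssim\Lambda r^{-n}\ell/p$ for every contraction $A$ with $M(A)>0$ such that:

(H1) $\sum_\mu\alpha_\mu\leq\Lambda r^{-n-\xi}$;

(H2) for $r\leq h\leq1$, the set $Y_h=A\{x\in\Omega:|F(x)|\leq h\}$ is covered by $\Lambda h^{-n}$ balls of radius $h$;

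(H3) $\sum_hh^\xi\alpha(h)\leq\Lambda r^{-n}$, where the sum runs over dyadic $h\in[r,1]$.
\end{lemma}

\begin{proof}
\emph{(i) Local approximation.} Write $f_A(x)=g(Ax)$, where $g(z)=\sum_\mu\alpha_\mu y_\mu K(z-z_\mu)+b$ and $z_\mu=Ax_\mu$. Let $J=7d$. For a dyadic cube $U\subset[-d,d]^d$ of side $h\leq1$, define
\[
W(U)=h^\xi\sum_\mu\alpha_\mu\big(1+\mathrm{dist}(z_\mu,U)/h\big)^{-J}.
\]
On $U$, replace $K(z-z_\mu)$ by $K(0)$ if $\mathrm{dist}(z_\mu,U)\leq h$, and by its Taylor polynomial of degree $J+1$ otherwise. By Lemma~\ref{lem:kernel}(a), $g$ is within $C_1W(U)$ of a polynomial of degree at most $J+1$ on $U$.

Call $U$ heavy if $C_1W(U)>1/8$. Starting from the unit cubes, split every heavy cube into its $2^d$ children, and repeat. The process stops because $W(U)\leq h^\xi\sum_\mu\alpha_\mu$.

\emph{(ii) Counting heavy cubes.} The sum of $W(U)$ over the cubes of side $h$ is $\lesssim h^\xi\sum_\mu\alpha_\mu$. By (H1), there are $\lesssim\Lambda r^{-n}$ heavy cubes of side less than $r$ in total.

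Now let $h=ur$ with $u\geq1$. By (H2), the number of cubes of side $h$ within distance $u^{1/(2d)}h$ of $Y_h$ is $\lesssim u^{1/2}\Lambda h^{-n}=\Lambda r^{-n}u^{1/2-n}$. Over the other cubes of side $h$,
\[
\sum_UW(U)\lesssim h^\xi u^{(d-J)/(2d)}\sum_\mu\alpha_\mu+h^\xi\alpha(h)\leq\Lambda r^{-n}u^{\xi-3}+h^\xi\alpha(h).
\]
We sum over dyadic $h$ and use (H3). Altogether there are $\lesssim\Lambda r^{-n}$ heavy cubes, and so $\lesssim\Lambda r^{-n}$ cubes in the final partition.

\emph{(iii) A finite family.} We have $\sum_\mu\alpha_\mu\leq p^C$, the kernel is H\"older continuous, and $|g|=1$ at the support vectors. Hence $|g|\leq p^C$ on $[-d,d]^d$. For the same reasons, rounding the entries of $A$ to a grid of mesh $p^{-C}$, with $C$ large, changes $g(Ax)$ by at most $1/8$.

In coordinates rescaled to its cube, each polynomial has coefficients bounded by $p^C$. Rounding them to multiples of a small constant costs another $1/8$. The partition is described by one bit for each cube visited. Thus $f_A$ is uniformly within $3/8$ of a function $\tilde f$ from a deterministic family $\mathcal F$ with $\log|\mathcal F|\lesssim\Lambda r^{-n}\ell$.

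The set $\{y\tilde f\leq1/2\}$ contains all the errors of $f_A$ and no training point. By a union bound, with probability at least $1-1/p$, every set of this form that contains no training point has probability at most $(\log|\mathcal F|+\ell)/p$.
\end{proof}

\noindent\textbf{Upper bound in Proposition~\ref{pr:error}(a).}
Take $n=m$, $r=r_c$ and $\Lambda$ a large constant. Condition (H1) follows from Eqs.~\eqref{eq:KKT} and~\eqref{eq:scales}. Condition (H2) holds because the interface is a smooth hypersurface and $\|A\|\leq1$. For (H3), apply Lemma~\ref{lem:kernel}(c) to $g=(\chi F)\circ A^{-1}$, which has $[g]\lesssim1$:
\[
\sum_\mu\alpha_\mu|F(x_\mu)|=\int F\,dQ\lesssim\|Q\|_A\lesssim\Delta_c^{-1}.
\]
Hence $\alpha(h)\lesssim1/(h\Delta_c)$, and
\[
\sum_hh^\xi\alpha(h)\lesssim\ell\,\big(r_c^{-(m+\xi)/2}+r_c^{-(m+2-\xi)/2}\big)\ll r_c^{-m},
\]
since both $\xi$ and $2-\xi$ are less than $m$. The lemma gives $\epsilon(A)\lesssim N_c\ell/p=\ell\Delta_c$. \qed

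\medskip
\noindent\textbf{Proposition~\ref{pr:error}(b) for $k=2$.}
Take $n=1$, $r=p^{-1/2}$ and $\Lambda=\ell^C$. Condition (H1) follows from Eq.~\eqref{eq:KKT}. Condition (H2) holds because $Y_h$ lies within distance $\ell^Ch$ of an ellipse of bounded length.

For (H3), let $T$ be a linear map that inverts $A$ on the plane $A\R^2$ and sends the orthogonal complement of this plane isometrically onto the invariant space. Then $\|T\|\leq\ell^{C_0}$ and $\|T^{-1}\|\leq1$. On $\Omega$ we have $|TAx-P_\parallel x|\leq h_0$, with $h_0=\ell^Cr$. Let $\varphi$ be smooth, odd, nonnegative on $\R_+$, supported in $\{1/4\leq|t|\leq4\}$ and equal to one on $[1/2,3]$. For $Ch_0\leq u\leq1$, set
\[
g_u(z)=\chi(z_\parallel)\,\varphi\big(F(z_\parallel)/u\big)\,\chi(z_\perp/u).
\]
On $\Omega$, the function $y(x)g_u(TAx)$ is nonnegative, and it equals one where $u\leq|F(x)|\leq2u$. The support of $g_u$ has volume $\lesssim u^{d-1}$. By Eq.~\eqref{eq:vol} and a change of variables, $[g_u\circ T]^2\leq\ell^Cu^{-1-\xi}$.

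We apply Lemma~\ref{lem:kernel}(c) with $\nu=Q$ and sum over $u=h,2h,\dots$ up to one. This gives
\[
\alpha(h)\leq\ell^C(rh)^{-(1+\xi)/2}
\]
for $h\geq Ch_0$. For $r\leq h<Ch_0$ the same bound follows from $\sum_\mu\alpha_\mu\lesssim r^{-1-\xi}$. Since $\xi\leq1$, each of the $O(\ell)$ terms in (H3) is at most $\ell^Cr^{-1}$. The lemma gives $\epsilon(A)\leq\ell^Cp^{-1/2}$. \qed

\medskip
\noindent\textbf{Proposition~\ref{pr:error}(b) for $k=1$.}
Cut $\Omega$ into equal slabs parallel to the interfaces, of width $h\asymp\ell^{C_0+2}/p$. With probability tending to one, each slab contains a training point. Suppose that $n$ of the slabs that meet no interface contain an error. In such a slab $i$, pick an error $x_i'$ and a training point $x_i''$, and let
\[
\nu=\sum_iy(x_i')\big(\delta_{x_i''}-\delta_{x_i'}\big).
\]
Then $\int f_A\,d\nu\geq n$. We have $|A(x_i''-x_i')|\lesssim h$ and $h+|A(x_i'-x_j')|\gtrsim s(A)\,h\,(1+|i-j|)$. Lemma~\ref{lem:kernel}(d) and $\xi\leq1$ give $\|\nu\|_A^2\leq n\ell^Ch^\xi$. By Eq.~\eqref{eq:KKT}, $n^2\lesssim n\ell^C(hp)^\xi$, so $n\leq\ell^C$. Only a bounded number of slabs meet an interface. Hence $\epsilon(A)\leq\ell^C/p$. \qed

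\section{Lower bound on the test error}\label{app:errlow}

We prove the lower bound in Proposition~\ref{pr:error}(a). By Eq.~\eqref{eq:KKT} and Lemma~\ref{lem:kernel}(b), the function $f=f_A$ satisfies
\begin{equation}\label{eq:only}
y_\mu f(x_\mu)\geq1,\qquad\Big|\int f\,d\nu\Big|\lesssim\Delta_c^{-1}\|\nu\|_I
\end{equation}
for all $\mu$ and all $\nu$ of mass zero on $\Omega$. We use only these two properties, so the bound is uniform in $A$. The idea is that such a function can fit a point very close to the interface only by displacing its zero set over a region of width $\asymp r_c$.

\emph{(i) Set-up.} Take a smooth bi-Lipschitz chart $\Phi(u,t)$, defined for $(u,t)\in[-c,c]^m\times[-c,c]$, with values in $\Omega$ and such that $y\circ\Phi=\mathrm{sign}\,t$. Write $\tilde f=f\circ\Phi$. Let $J=d+2$, $t_0=c_1\Delta_c$ and $h=c_2r_c$, where $c_1\leq1$ and $c_2\leq1/(4J)$ are chosen below. Until then, implicit constants do not depend on them.

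Place $\asymp N_c$ cubes of side $r_c$ in $[-c/2,c/2]^m$, at mutual distance at least $r_c$. By the Poisson comparison used in Lemma~\ref{lem:pair}, with probability tending to one, at least $n\asymp c_1N_c$ of them carry a training point with $0<t<t_0$. This event does not involve $A$. Choose $n$ such points $(u_i,t_i)$ in distinct cubes, and define
\[
o_i=\max_{|u-u_i|\leq Jh,\ |t|\leq t_0}|\tilde f(u,t)-\tilde f(u,0)|,\qquad
o_i'=\max_{|v|\leq h}\Big|\sum_{l=0}^J(-1)^l\binom Jl\tilde f(u_i+lv,0)\Big| .
\]

\emph{(ii) Variation across the interface.} We can write $\sum_io_i=\int f\,d\nu$, where $\nu$ is a sum of $n$ dipoles of length $\lesssim t_0$. The $u_i$ are $r_c$-separated and $2-\xi<m$, so $\sum_{j\neq i}|u_i-u_j|^{\xi-2}\lesssim N_c$. Lemma~\ref{lem:kernel}(d) gives $\|\nu\|_I^2\lesssim n(t_0^\xi+t_0^2N_c)$. Using Eq.~\eqref{eq:only} and $\Delta_c^{-2}=N_cr_c^{-\xi}$, we obtain
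\[
\Big(\frac1n\sum_io_i\Big)^2\lesssim\frac1{c_1}\Big(\frac{\Delta_c}{r_c}\Big)^\xi+c_1 .
\]
The first term tends to zero as $p\to\infty$.

\emph{(iii) Variation along the interface.} Likewise $\sum_io_i'=\sum_i\int f\,d\nu_i$, where $\nu_i$ is a signed finite difference of order $J$. By Lemma~\ref{lem:kernel}(a) and the chain rule,
\[
\|\nu_i\|_I^2\lesssim h^\xi,\qquad|\langle\nu_i,\nu_j\rangle_I|\lesssim h^J|u_i-u_j|^{\xi-J}\quad(i\neq j).
\]
Since $J-\xi>m$, the sum over $j\neq i$ is $\lesssim h^Jr_c^{\xi-J}\leq h^\xi$. Therefore
\[
\Big(\frac1n\sum_io_i'\Big)^2\lesssim\frac{h^\xi}{n\Delta_c^2}\lesssim\frac{c_2^\xi}{c_1}.
\]

\emph{(iv) Volume of the errors.} Choose $c_1$, and then $c_2$, so small that both averages are at most $2^{-J-6}$ for large $p$. At least half of the indices then have $o_i,o_i'\leq2^{-J-4}$. For such an index, $\tilde f(u_i,0)\geq1-o_i\geq3/4$. By the bound on $o_i'$, for every $|v|\leq h$ there is an $l\in\{1,\dots,J\}$ such that $u_i+lv$ belongs to
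\[
E_i=\big\{u:\ |u-u_i|\leq Jh,\ |\tilde f(u,0)|\geq2^{-J-1}\big\}.
\]
The $J$ sets $(E_i-u_i)/l$ thus cover the ball of radius $h$, so $E_i$ has volume $\gtrsim h^m$.

For $u\in E_i$, the bound on $o_i$ shows that $\tilde f(u,t)$ keeps the same sign for $|t|\leq t_0$. Half of this segment is therefore misclassified. The sets $E_i$ are disjoint, and $c_1,c_2$ are now fixed, so
\[
\epsilon(A)\gtrsim n\,h^m\,t_0\gtrsim\Delta_c=p^{-\beta}.
\]
This completes the proof of Proposition~\ref{pr:error}. \qed

\end{document}
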